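# ReLU Limits PDO-Based Spherical CNNs to Half-Order Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical CNNs built from partial differential operators (PDOs) come with an equivariance error bound of order $\rho$, where $\rho$ is the mesh spacing. The bound assumes smooth feature maps. In an actual network, every layer after the first differentiates the output of a ReLU, which is not smooth.

We determine how rotation invariant the pooled output of such a network can be. On the icosahedral mesh, the error does not tend to zero, and no choice of bounded stencils repairs this. On every quasi-uniform mesh, the worst-case error is at least a constant times $\rho^{1/2}$. A random Poisson-disk mesh attains this rate with high probability, simultaneously for all bounded weights and smooth inputs. The optimal order is therefore exactly $1/2$.

| Symbol | Meaning | Symbol | Meaning |
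|---|---|---|---|
| $\Omega,\ \rho$ | Mesh and its spacing | $\sigma(y)=y_+$ | ReLU |
| $G\in SO(3)$ | A frame | $G_Q$ | $G$ transported to $Q$ |
| $\bar G_P$ | Base frame at the vertex $P$ | $Z_j$ | Rotation by $2\pi j/N$ about the $z$ axis |
| $\hat\partial^\alpha_G,\ \hat\Delta$ | Estimated PDOs and Laplacian | $\omega_P$ | Pooling weight |
| $\mathrm{err}(T,s)$ | Invariance error | $\mathcal E$ | Worst-case invariance error |

*Table 1: Main symbols.*

## Introduction

Many predictions made from spherical signals should not change when the signal is rotated. Shen et al. (2021) propose PDO-eS²CNNs for such tasks. Their filters are rotated PDOs of order at most two, estimated by least squares on an icosahedral mesh. They bound the spatial equivariance error of one layer by $O(\rho)$, provided that the layer receives a smooth feature map. A ReLU commutes with rotations, so inserting it between layers looks harmless.

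However, a ReLU creases the feature map along a curve. About $\rho^{-1}$ of the $\rho^{-2}$ vertices lie next to the crease, and the estimated second derivatives there have size $\rho^{-1}$. The crease thus contributes a term of order one to the global average, and Taylor expansion does not control this term. We ask how invariant the pooled output can be, and which mesh makes it most invariant.

We obtain three results.

- On the icosahedral mesh, the invariance error does not vanish under refinement. With the estimator of Shen et al., this happens for one fixed two-layer network and one fixed quadratic input. The worst-case error stays positive for every bounded estimator.
- For every quasi-uniform mesh and every bounded estimator, the worst-case error is at least $c\rho^{1/2}$.
- A Poisson-disk mesh with cubic least squares has worst-case error $O(\rho^{1/2})$ at every fixed depth. One realization serves all weights and inputs, so it can be drawn before training.

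Related Work describes the closest results, and Prior Knowledge fixes the model. ReLU on Spherical Meshes states the lower bounds, and Implementation gives the optimal construction. All proofs are in the Supplementary Material.

## Related Work

Jiang et al. (2019) use PDOs as filters on spherical meshes. Shen et al. (2020; 2021) develop rotated PDO filters, with single-layer errors of second order in the plane and first order on the sphere. Both analyses assume smooth feature maps. Fu et al. (2023) bound the error of whole planar ReLU networks. Their constants involve two derivatives of an underlying continuous filter, and these are not bounded under refinement for a finite-difference filter.

The damage done by pointwise nonlinearities has been observed in experiments (Esteves et al. 2018; Cobb et al. 2021; Williamson, Jeffrey, and Whiteway 2026). For the convolutions in those works, finer sampling reduces it. De Haan et al. (2021) bound the error caused by sampling the orientation variable. The error studied here is spatial, and on the icosahedral mesh finer sampling does not remove it.

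Related effects are known outside deep learning. Local estimators of surface area on lattices are asymptotically biased (Svane 2013). Statistically isotropic point sets remove grid anisotropy from discretized Mumford–Shah energies, in the sense of $\Gamma$-convergence (Ruf 2019; Bach, Cicalese, and Ruf 2019). We take the idea of an isotropic random mesh from these works, and prove a sharp rate that is uniform over networks and inputs.

Our exponent and the Fourier approach to the lower bound come from Beck's (1984) theorem on spherical cap discrepancy. That theorem concerns point counts, whereas a network combines neighboring samples nonlinearly and with signs. The main step in our proof is to show that these interactions cannot cancel the discrepancy.

## Prior Knowledge

### Frames and Charts

Let $n$ be the north pole. We regard $G\in SO(3)$ as a frame at the point $P=Gn$. Its chart $\varphi_G$ sends $Q\in\mathcal S^2$ to the first two coordinates of $G^{-1}Q$, and
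$$\partial_G^\alpha s=\partial^\alpha(s\circ\varphi_G^{-1})(0).$$
These are the rotated PDOs of Shen et al. (2021). We write $G_Q$ for the parallel transport of $G$ along the short arc from $P$ to $Q$. Rotations act on inputs by $\pi_Rs(x)=s(R^{-1}x)$.

Distances on $\mathcal S^2$ are Euclidean. The distance between two frames is the angle of the rotation relating them. Integrals over $SO(3)$ use the Haar probability measure, and all $C^m$ norms are rotation invariant.

### Discretization Schemes

Fix $\Lambda\ge1$. A *scheme* at scale $\rho$ consists of the following data.

1. A mesh $\Omega\subset\mathcal S^2$ whose points are at least $\rho$ apart and come within $\Lambda\rho$ of every point of the sphere.
2. A base frame $\bar G_P$ at each $P\in\Omega$.
3. Estimators $\hat\partial_G^\alpha s=\sum_{Q\in\Omega}a^\alpha_{GQ}s(Q)$ for $G=\bar G_P$ and $|\alpha|\le2$. They use only points within $\Lambda\rho$ of $P$, satisfy $|a^\alpha_{GQ}|\le\Lambda\rho^{-|\alpha|}$, and are exact for quadratic polynomials in the chart. For $\alpha=0$ the estimate is $s(P)$.
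4. Pooling weights $\omega_P\in[\rho^2/\Lambda,\Lambda\rho^2]$ with sum one.

In the other frames at $P$, we rotate the estimated gradient and Hessian. The trace of the estimated Hessian does not depend on the frame, and we write it as $\hat\Delta s(P)=\sum_Qa_{PQ}s(Q)$. Testing on $1$ and $x_1^2+x_2^2$ gives
$$\sum_Qa_{PQ}=0,\qquad \sum_Q|a_{PQ}|\ge 4(\Lambda\rho)^{-2}.\tag{1}$$

### Networks and Invariance Error

Fix a depth $L\ge2$, a maximal number of channels $M\ge3$, and a number of orientations $N\ge1$. For frames $G$ at mesh points, a network computes
$$F^1(G)=\sigma\Big(b^1+\sum_\alpha W^1_\alpha\,\hat\partial^\alpha_Gs\Big),$$
$$F^l(G)=\sigma\Big(b^l+\sum_{j=0}^{N-1}\sum_{\alpha}W^l_{j\alpha}\sum_Qa^\alpha_{GQ}F^{l-1}(G_QZ_j)\Big),\qquad 2\le l\le L,$$
$$T[s]=\sum_{P\in\Omega}\omega_P\,\xi_P[s],\qquad \xi_P[s]=\frac1N\sum_{j=0}^{N-1}w\cdot F^L(\bar G_PZ_j).$$

Shen et al. (2021) match orientations at neighboring vertices using meridians. We use parallel transport, as in Cohen et al. (2019), because it commutes with all rotations. The two conventions agree when the differentiated features do not depend on orientation. This holds in all our lower bounds, which therefore also apply to the original layers.

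The class $\mathcal N$ consists of the networks in which

- the entries of $w$, $W^1$, $W^2$ and all biases are at most $2$ in absolute value;
- for $l\ge3$, the entries of $\rho^{-|\alpha|}W^l_{j\alpha}$ are at most $2$ in absolute value.

Thus derivatives are measured in grid units from the third layer on, where features already vary on the grid scale. This keeps the outputs bounded. If instead all weights of $T$ are bounded by $2$, then $\rho^{2(L-2)}T\in\mathcal N$ by homogeneity.

We define
$$\mathrm{err}(T,s)=\big(\operatorname{Var}_{R\in SO(3)}T[\pi_Rs]\big)^{1/2},\qquad \mathcal E=\sup_{T\in\mathcal N,\ \|s\|_{C^8}\le1}\mathrm{err}(T,s).$$
Throughout, $\rho$ is sufficiently small. The constants $c,C>0$ may depend on $\Lambda,L,M,N$ and on other objects that have been fixed, but never on $\rho$.

## ReLU on Spherical Meshes

### Icosahedral Spherical Mesh

The icosahedral mesh of level $\ell$ results from $\ell$ rounds of midpoint subdivision, each followed by projection to the sphere (Baumgardner and Frederickson 1985). Shen et al. (2021) fit the differences $s(Q)-s(P)$ over the neighbors $Q$ of $P$ by a quadratic without constant term. We call this the *one-ring estimator*.

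Let $T_{\rm edge}$ be the two-layer network that pools
$$g(a,b)=\sigma(-a)+\sigma(b)-\sigma(b-a),\qquad a=\hat\partial_G^{(2,0)}\sigma(s),\quad b=\hat\partial_G^{(2,0)}\sigma(-s).$$
Since $g(a,b)=\frac12(|a|+|b|-|a-b|)$, it responds only where $s$ changes sign. Its continuous counterpart is the weighted length $\frac1{8\pi}\int_{\{s=0\}}|\nabla s|$, which is rotation invariant.

**Theorem 1.** *Use the icosahedral meshes with the one-ring estimator, any base frames, and $N\ge8$. Suppose that $0\le\omega_P\le C4^{-\ell}$ and that $\sum_P\omega_P\delta_P$ converges weakly to the uniform distribution. Then there is a quadratic polynomial $s$ such that*
$$\limsup_{\ell\to\infty}\mathrm{err}(T_{\rm edge},s)>0.$$

The hypothesis on the weights holds for area weights, so poor quadrature is not the cause. The network responds more strongly to a crease perpendicular to a mesh edge than to a crease parallel to one.

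### Meshes with Preferred Directions

A more accurate estimator does not help. Consider the two-layer network with three input channels
$$T_{\rm band}[s_{-1},s_0,s_1]=\sum_P\omega_P\Big|\hat\Delta\big(\sigma(s_{-1})-2\sigma(s_0)+\sigma(s_1)\big)(P)\Big|.$$
It belongs to $\mathcal N$ at every depth, because $|y|=\sigma(y)+\sigma(-y)$ and later layers can be identities. It does not depend on $N$ or on the base frames.

We say that a sequence of schemes has a *direction gap* if there are a cap $B$, a unit vector $u$ tangent to the sphere at the center of $B$, and $\delta\in(0,1)$ such that, for all small $\rho$,
$$|u\cdot(Q-Q')|\ge3\delta\rho\quad\text{whenever } Q,Q'\in\Omega\cap B,\ \ 0<|Q-Q'|\le2\Lambda\rho.\tag{2}$$

**Theorem 2.** *Every sequence of schemes with a direction gap satisfies $\liminf_{\rho\to0}\mathcal E>0$. Every sequence of schemes on the icosahedral meshes has a direction gap, for any $\Lambda$.*

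### Arbitrary Meshes

**Theorem 3.** *Every scheme satisfies $\mathcal E\ge c\rho^{1/2}$, where $c>0$ depends only on $\Lambda$. The bound already holds for $T_{\rm band}$ and inputs that are affine functions of $x\in\mathbb R^3$.*

The first ReLU is responsible for Theorems 2 and 3. If it is replaced by a smooth function and the pooling uses area weights, Taylor expansion shows that $T_{\rm band}$ has error $O(\rho)$.

## Implementation

### Poisson-Disk Spherical Mesh

We build the mesh in rounds, starting from the empty set. A location on the sphere is *exposed* if it is more than $2\rho$ away from every point accepted so far.

In each round, we throw darts according to a new Poisson process of intensity $\rho^{-2}$ per unit area. Each dart carries an independent uniform frame. A dart is accepted if

- no other dart of the same round is within $\rho$ of it, and
- some location within $\rho$ of it was exposed at the start of the round.

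The accepted darts form $\Omega$, and their frames are the base frames. This is a variant of Matérn thinning and random sequential packing.

### Estimation of Partial Derivatives

At each vertex, we fit a cubic polynomial in the chart by least squares, using all vertices within $\Lambda_0\rho$. Here $\Lambda_0$ is a large absolute constant. The first and second derivatives of the fit are the estimates. We pool with $\omega_P=1/|\Omega|$. Lemma 4 shows that these data form a scheme with an absolute constant $\Lambda=\Lambda_1$.

### Invariance Error Analysis

**Theorem 4.** *With probability at least $1-\rho$, this scheme satisfies*
$$\mathcal E\le C\rho^{1/2}.$$
*For each fixed $m\ge9$, with probability at least $1-\rho$ it also satisfies*
$$|T[\pi_Rs]-T[s]|\le C\rho^{\frac12-\frac3{m-2}}$$
*for all $T\in\mathcal N$, all $R\in SO(3)$ and all $s$ with $\|s\|_{C^m}\le1$.*

By Theorems 3 and 4, for every $\Lambda\ge\Lambda_1$,
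$$c\rho^{1/2}\le\inf_{\text{schemes}}\mathcal E\le C\rho^{1/2}.$$
In terms of the number of vertices, the optimal error is of order $|\Omega|^{-1/4}$.

## Conclusions

Once ReLU is taken into account, the best invariance order of PDO-based spherical CNNs with bounded stencils is $1/2$. A Poisson-disk mesh attains it, while the error on the icosahedral mesh does not vanish.

The results are asymptotic, and we report no experiments. We do not treat downsampling. The inputs in Theorems 2 and 3 stay bounded but depend on $\rho$. Theorem 4 evaluates features exactly at transported frames, at a cost per vertex that is independent of $\rho$ but grows with depth. It asserts invariance, and does not assert convergence to the continuous network.

# Supplementary Material

## Proof

We repeatedly use the identity
$$\sigma(y-a)-2\sigma(y)+\sigma(y+a)=(|a|-|y|)_+.\tag{3}$$
Since $T_{\rm band}$ is positively homogeneous, it suffices in Theorems 2 and 3 to find inputs of bounded $C^8$ norm.

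### The Icosahedral Mesh

**Lemma 1.** *Let $o$ be the center of a spherical icosahedral face. There is a unit hexagonal lattice $\mathbb L\subset o^\perp$ with the following property. For each $\eta\in(0,\frac12)$ there is a cap $B$ centered at $o$ such that, at all high levels, the vertices in $B$ and their neighbors can be labeled $Q_z$ by distinct $z\in\mathbb L$. Mesh neighbors correspond to lattice neighbors, and*
$$\big|(Q_z-Q_{z'})/h-(z-z')\big|\le\eta|z-z'|,\tag{4}$$
*where $h$ is a constant multiple of $2^{-\ell}$.*

*Proof.* Starting from the face, pass repeatedly to the middle child. By symmetry these triangles are equilateral and centered at $o$. Their sides are parallel to three fixed directions, which define $\mathbb L$. Choose one of the triangles with side $d\le\eta/16$, and let $B$ lie in its interior.

After $k$ further subdivisions, each edge corresponds to one side of this triangle. Let $\varepsilon_k$ be the largest distance between $2^k$ times an edge vector and the corresponding side vector. Edges then have length at most $2^{-k}(d+\varepsilon_k)$. Projection moves the midpoint of a chord of length $t$ by at most $t^2/4$, so
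$$\varepsilon_0=0,\qquad\varepsilon_{k+1}\le\varepsilon_k+2^{-k}(d+\varepsilon_k)^2.$$
By induction, $\varepsilon_k\le8d^2\le d$.

Put $h=2^{-k}d$. Any two labels are joined inside the triangle by a lattice path of at most $2|z-z'|$ edges. Summing along this path gives (4). ∎

Consider a planar stencil with six offsets $q$ close to the regular unit hexagon. Let $H(v,\tau)$ be the one-ring estimate at $0$ of the Hessian of $x\mapsto\sigma(v\cdot x-\tau)$. Define
$$\gamma(v)=\operatorname{avg}_e\int_{\mathbb R}|e^TH(v,\tau)e|\,d\tau,$$
where $e$ runs over any $N$ equally spaced unit vectors. The integrand vanishes for $|\tau|>\max_q|v\cdot q|$. The function $\gamma$ is homogeneous of degree two. It is continuous in $v$ and in the offsets, uniformly in the choice of the vectors $e$.

**Lemma 2.** *Let $N\ge8$ and $\gamma_0=1/256$. For the regular hexagon with a vertex at $(1,0)$,*
$$\gamma(0,\pm1)=\tfrac12,\qquad\gamma(\pm1,0)\ge\tfrac12+\gamma_0.$$

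*Proof.* The fit splits into odd and even parts. The even part has three equations and three unknowns, so (3) gives
$$q^THq=(|v\cdot q|-|\tau|)_+$$
for each offset $q$. Hence $\int H\,d\tau=vv^T$, and for $|v|=1$,
$$\gamma(v)=\tfrac12+2\operatorname{avg}_e\int\sigma(-e^THe)\,d\tau.$$

For $v=(0,\pm1)$, the matrix $H$ is a nonnegative multiple of $vv^T$, so the last term vanishes.

For $v=(\pm1,0)$ and $\frac12<|\tau|<1$, we have $H=(1-|\tau|)\operatorname{diag}(1,-\frac13)$. At least $\lfloor N/8\rfloor\ge N/16$ of the vectors $e$ lie within angle $\pi/8$ of $(0,1)$. These satisfy $e^THe\le-(1-|\tau|)/8$. The last term is therefore at least $2\cdot\frac1{16}\cdot\frac18\cdot\frac14=\gamma_0$. ∎

**Proof of Theorem 1.** Choose coordinates in which $o=(0,0,1)$ and $(1,0,0)\in\mathbb L$. For a vertex $P$ near $o$, define $\gamma_P$ on its tangent plane, using its chart offsets divided by $h$ and its $N$ orientations.

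By Lemmas 1 and 2 and continuity, there are a cap $B$ centered at $o$ and a constant $C_0$ such that, at all high levels,
$$\Big(\frac12+\frac{3\gamma_0}4\Big)|v|^2-C_0v_2^2\ \le\ \gamma_P(v)\ \le\ \Big(\frac12+\frac{\gamma_0}4\Big)|v|^2+C_0v_1^2\tag{5}$$
for all $P\in B$ and tangent vectors $v\in\mathbb R^3$. Indeed, continuity gives the upper bound for unit vectors with $v_1$ small, and a large $C_0$ covers the other unit vectors. The lower bound follows in the same way.

Set
$$f=\varepsilon^2x_1^2+x_2^2+(1-x_3)^2,\qquad A=\{t_0/2\le f\le t_0\},\qquad I=\frac1{4\pi}\int_A|\nabla f|^2.$$
As $t_0\to0$, the ring $A$ shrinks to $o$, and the share of $I$ due to the first component of $\nabla f$ tends to $\varepsilon^2/(1+\varepsilon^2)$. Fix $\varepsilon$ with $2C_0\varepsilon^2<\gamma_0/12$. Then fix $t_0$ so that this share is at most $2\varepsilon^2$ and $A$ lies in the interior of $B$.

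Let $R$ satisfy $RA\subset B$, and take the input $\pi_Rf-t$ with $t\in[t_0/2,t_0]$. Only vertices whose stencil meets both signs of the input contribute. At such a vertex put $t=\pi_Rf(P)+h\tau$ and $v=\nabla\pi_Rf(P)$. Then $|\tau|\le C$, and the input equals $h(v\cdot q-\tau)+O(h^2)$ on the stencil. Consequently
$$a=h^{-1}e^TH(v,\tau)e+O(1),\qquad a-b=O(1),\qquad g(a,b)=|a|+O(1).$$
There are $O(1/h)$ such vertices, so the output is bounded uniformly in $t$, $R$ and $\ell$. Integrating in $t$ gives
$$J(R):=\int_{t_0/2}^{t_0}T_{\rm edge}[\pi_Rf-t]\,dt=\sum_{P\in RA}\omega_P\,\gamma_P(\nabla\pi_Rf(P))+O(h).$$
Here the vertices within $Ch$ of the boundary of $RA$ have total weight $O(h)$.

Now apply (5) and the weak convergence of the weights. We obtain a neighborhood $U_0$ of the identity and a neighborhood $U_1$ of the quarter turn about $o$ such that
$$\limsup_\ell J\le\Big(\frac12+\frac{\gamma_0}3\Big)I\ \text{ on }U_0,\qquad\liminf_\ell J\ge\Big(\frac12+\frac{2\gamma_0}3\Big)I\ \text{ on }U_1.$$

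Let $d_\ell(t)$ be the mean of $T_{\rm edge}[\pi_Rf-t]$ over $U_1$ minus its mean over $U_0$. Fatou's lemma gives $\liminf_\ell\int d_\ell\,dt\ge\gamma_0I/3$. The functions $d_\ell$ are uniformly bounded, so the reverse Fatou lemma gives a fixed $t$ with $\limsup_\ell d_\ell(t)>0$. By Cauchy–Schwarz, $|d_\ell(t)|\le C\,\mathrm{err}(T_{\rm edge},f-t)$. Take $s=f-t$. ∎

**Proof of Theorem 2.** Assume (2), and let $o$ be the center of $B$. Choose a smooth function $0\le\chi\le1$ of $x\cdot o$ that equals one near $o$ and is supported in the interior of $B$. Take the inputs
$$s_j=u\cdot x-t+j\delta\rho\chi,\qquad j=-1,0,1,\quad |t|\le2.$$
By (3), after a rotation $R$ the network applies $\hat\Delta$ to
$$\theta_t(x)=\big(\delta\rho\,\pi_R\chi(x)-|Ru\cdot x-t|\big)_+.$$
Therefore
$$J(R):=\int_{-2}^2T_{\rm band}[\pi_Rs]\,dt=\delta^2\rho^2\sum_{P,Q}\omega_P|a_{PQ}|\,\pi_R\chi(Q)^2-D(R),$$
where
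$$D(R)=\sum_P\omega_P\int_{-2}^2\Big(\sum_Q|a_{PQ}|\theta_t(Q)-\Big|\sum_Qa_{PQ}\theta_t(Q)\Big|\Big)dt.$$
Every integrand in $D$ is nonnegative. The first term of $J$ depends only on $Ro$.

For $R$ in a fixed neighborhood of the identity, (2) shows that $\theta_t$ is nonzero on at most one point of each stencil. Hence $D(R)=0$ there.

Next, condition on $Ro$, so that $Ru$ is uniform on a great circle. The vertices whose stencils lie in $\{\pi_R\chi=1\}$ have total weight at least $c$. By (1), each such stencil contains points $Q,Q'$ with $a_{PQ}\ge c\rho^{-2}$ and $a_{PQ'}\le-c\rho^{-2}$. Its integrand is thus at least $2c\rho^{-2}\min(\theta_t(Q),\theta_t(Q'))$.

With conditional probability at least $c$, we have $|Ru\cdot(Q-Q')|\le\delta\rho$. In that case the minimum has integral at least $\delta^2\rho^2/4$. It follows that $\mathbb E[D\mid Ro]\ge c$.

When $Ro$ is near $o$, we also have $\mathbb P(D=0\mid Ro)\ge c$. Hence
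$$\operatorname{Var}J\ge\mathbb E\operatorname{Var}(D\mid Ro)\ge c.$$
By Minkowski's inequality, some $t$ gives $\mathrm{err}(T_{\rm band},s)\ge c$.

It remains to verify (2) on the icosahedral meshes. By (4), we have $\rho\le2h$, and $|Q_z-Q_{z'}|\le2\Lambda\rho$ implies $|z-z'|\le8\Lambda$. Choose a unit vector $u\in o^\perp$ that is orthogonal to none of the finitely many nonzero lattice vectors of length at most $8\Lambda$. For small $\eta$, (4) then gives (2). ∎

### The General Lower Bound

Put $X=\Omega/\rho$, and write $p=P/\rho$ and $q=Q/\rho$. The set $X$ is $1$-separated and lies on a sphere. Thus $|X|\le C\rho^{-2}$, and
$$\text{every ball of radius } r\ge1 \text{ in } \mathbb R^3 \text{ contains at most } Cr^2 \text{ points of } X.\tag{6}$$
Let $\beta_{pq}=\omega_Pa_{PQ}$, so that $|\beta_{pq}|\le C$, and let $\Theta(y)=(1-|y|)_+$. The cancellation within the stencil at $p$ is
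$$e_p(v,\tau)=\sum_q|\beta_{pq}|\,\Theta(v\cdot(q-p)-\tau)-\Big|\sum_q\beta_{pq}\,\Theta(v\cdot(q-p)-\tau)\Big|.$$

Fix a nonzero smooth radial function $0\le\psi\le1$ supported in $\{1\le|v|\le2\}\subset\mathbb R^3$. For $K\ge2$ and $\lambda\in[1,2]$, set
$$\psi_K(v)=\psi(v/K),\qquad\mu_p(v)=\psi_K(v)\int e_p(v,\tau)e^{-i\lambda\tau}d\tau.$$
Until $K$ is fixed below, all constants are independent of $K$ and $\lambda$.

**Lemma 3.**
$$\int_{\mathbb R^3}\Big|\sum_pe^{-i\lambda v\cdot p}\mu_p(v)\Big|^2dv\le CK^{3-1/6}\rho^{-2}.$$

*Proof.* The function $e_p$ is bounded and Lipschitz, with uniform constants. For each $v$, its support in $\tau$ has bounded measure. Hence $\mu_p$ is also uniformly bounded and Lipschitz.

Moreover, $e_p(v,\cdot)=0$ unless $|v\cdot(q-q')|<2$ for two distinct stencil points. This confines $v$ to a bounded number of slabs of width at most $4$. Therefore
$$\|\mu_p\|_2^2\le CK^2.\tag{7}$$

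Let $D_y^2$ be the centered second difference with step $y\in(0,1]$ in a coordinate direction of $v$. For fixed $\tau$, on each line in that direction, $e_p$ is piecewise linear with bounded slopes and a bounded number of breakpoints. So the integral of $|D_y^2e_p|$ along the line is at most $Cy^2$.

For $|v|\le2K+1$, only $|\tau|\le CK$ matters. Integrating over $\tau$ and the two transverse coordinates gives $\|D_y^2\mu_p\|_1\le CK^3y^2$. Here the terms involving differences of $\psi_K$ are $O(y^2)$ on a set of volume $O(K^3)$. Since also $\|D_y^2\mu_p\|_\infty\le Cy$, we obtain
$$\|D_y^2\mu_p\|_2^2\le CK^3y^3.\tag{8}$$

Let $\check\mu_p$ be the inverse Fourier transform. The operator $D_y^2$ multiplies it by $2\cos(yx_i)-2$. For $r\ge1$, apply Plancherel's theorem to (8), average over $y\in(0,1/r]$, and sum over the three coordinates. Together with (7), this gives
$$\int_{|x|\ge r}|\check\mu_p|^2dx\le CK^3\min(K^{-1},r^{-3}).$$
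Summing over dyadic $r$, and using (7) on the unit ball, yields
$$\int(1+|x|)^{5/2}|\check\mu_p|^2dx\le CK^{3-1/6}.$$

By (6), $\sum_p(1+|x-\lambda p|)^{-5/2}\le C$ for every $x$. Cauchy–Schwarz now gives
$$\Big|\sum_p\check\mu_p(x-\lambda p)\Big|^2\le C\sum_p(1+|x-\lambda p|)^{5/2}|\check\mu_p(x-\lambda p)|^2.$$
Integrate in $x$ and apply Plancherel's theorem once more. ∎

**Proof of Theorem 3.** Take $s_j=v\cdot x-\rho\tau+j\rho$. A rotation $R$ replaces $v$ by $Rv$. By (3), $T_{\rm band}[s]=\rho V(v,\tau)$, where
$$V(v,\tau)=\sum_qm_q\,\Theta(v\cdot q-\tau)-\sum_pe_p(v,\tau-v\cdot p),\qquad m_q=\sum_p|\beta_{pq}|.$$
We have $m_q\le C$, and (1) gives $\sum_qm_q\ge c\rho^{-2}$. Hence $\sum_qm_q^2\ge c\rho^{-2}$.

The Fourier transform of $V$ in $\tau$ satisfies
$$\psi_K\hat V(\cdot,\lambda)=\hat\Theta(\lambda)\,\psi_KS-\sum_pe^{-i\lambda v\cdot p}\mu_p,\qquad S(v)=\sum_qm_qe^{-i\lambda v\cdot q}.\tag{9}$$
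On $[1,2]$ we have $\hat\Theta(\lambda)=4\sin^2(\lambda/2)/\lambda^2\ge\frac12$.

The Fourier transform of $\psi^2$ is positive at zero and is $O(|x|^{-3})$ at infinity. By (6) and separation,
$$\|\psi_KS\|_2^2=K^3\sum_{q,q'}m_qm_{q'}\,\widehat{\psi^2}\big(\lambda K(q-q')\big)\ge(cK^3-C)\rho^{-2}.$$

Let $\mathcal A$ denote averaging over the spheres $|v|=\text{const}$. It is an orthogonal projection in $L^2(\mathbb R^3)$, and it commutes with multiplication by $\psi_K$. Every $q$ has norm $1/\rho$, so
$$\mathcal AS(v)=\frac{\sin(\lambda|v|/\rho)}{\lambda|v|/\rho}\sum_qm_q,\qquad\|\psi_K\mathcal AS\|_2^2\le CK\rho^{-2}.$$

Apply $1-\mathcal A$ to (9) and use Lemma 3. For large $K$,
$$\|\psi_K(1-\mathcal A)\hat V(\cdot,\lambda)\|_2\ge\big(cK^{3/2}-CK^{3/2-1/12}\big)\rho^{-1}.$$
Fix $K$, depending only on $\Lambda$, so that the bracket is positive. Square, integrate over $\lambda\in[1,2]$, and apply Plancherel's theorem in $\tau$:
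$$\int_{K\le|v|\le2K}\int_{\mathbb R}|V-\mathcal AV|^2\,d\tau\,dv\ge c\rho^{-2}.$$

On this shell, $V$ vanishes for $|\tau|>2K/\rho+1$. Hence there are a radius $|v|\in[K,2K]$ and a value $|\tau|\le2K/\rho+1$ at which the spherical variance of $V$ is at least $c/\rho$. The corresponding input has bounded $C^8$ norm, and
$$\mathrm{err}(T_{\rm band},s)^2\ge\rho^2\cdot c/\rho=c\rho.\qquad∎$$

### The Upper Bound

**Lemma 4.** *The probability that a given set of diameter at most $\rho$ contains an exposed location after round $k$ is at most $e^{-ck}$. Almost surely, the construction stops and yields a scheme with an absolute constant $\Lambda_1$ and $\rho^{-2}\le|\Omega|\le16\rho^{-2}$.*

*Proof.* Suppose that a location $y$ of the set is exposed. With probability $\pi e^{-4\pi}$, the next round has exactly one dart within $2\rho$ of $y$, and this dart is within $\rho$ of $y$. The dart is then accepted, and no location of the set remains exposed. This proves the first claim, and termination follows.

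The acceptance rules make $\Omega$ $\rho$-separated. At termination, every location is within $2\rho$ of $\Omega$. Comparing areas gives the bounds on $|\Omega|$.

Rescale a chart by $1/\rho$. Every point of the disc of radius $\Lambda_0/2$ is within distance $2$ of a stencil point. By scaling and equivalence of norms, a cubic with maximum modulus one on this disc has gradient at most $C/\Lambda_0$ on the disc of radius $\Lambda_0$, with $C$ absolute. For large $\Lambda_0$, its modulus is therefore at least $\frac12$ at some stencil point.

The rescaled least-squares matrices are thus uniformly well conditioned. This gives $|a^\alpha_{GQ}|\le C\rho^{-|\alpha|}$. ∎

The next lemma controls the creases without any assumption on the zero sets of the features.

**Lemma 5.** *For $T\in\mathcal N$ and $\|s\|_{C^8}\le1$, there is a nonrandom function $\kappa\ge0$ on $SO(3)$ with*
$$\kappa\le C/\rho,\qquad\int\kappa\le C,$$
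*such that $|\xi_P[\pi_Rs]|\le C\kappa(R^{-1}G)$ for every $R$, every $P\in\Omega$, and every frame $G$ within $2\rho$ of $\bar G_P$.*

*Proof.* Let $f$ run over the channels of $G\mapsto b^1+\sum_\alpha W^1_\alpha\partial_G^\alpha s$. These functions are bounded in $C^2(SO(3))$. The estimators are exact on cubics, so the channels of $F^1$ equal $\sigma(f)+O(\rho^2)$. Put $r=2L\Lambda_1\rho$ and
$$\kappa(G)=1+\rho^{-2}\sum_f\sum_j\big(r|\nabla f(GZ_j)|-|f(GZ_j)|\big)_+.$$
Then $\kappa\le C/\rho$. Rotating $s$ translates $f$ and $\kappa$ on the left, so we may assume that $R$ is the identity.

Transport commutes with right multiplication by $Z_j$. Hence $\xi_P$ uses $F^1$ only on the balls of radius $r$ about the frames $GZ_j$. On such a ball, compare $\sigma(f)$ with $f$ if $f(GZ_j)\ge0$, and with $0$ otherwise. By Taylor's theorem, the difference is at most
$$\big(r|\nabla f(GZ_j)|-|f(GZ_j)|\big)_++C\rho^2.$$
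Along transported frames, $f$ is a function of $Q$ with bounded $C^2$ norm, so its estimated derivatives are $O(1)$. Thus every value of $F^2$ used by $\xi_P$ is at most $C\kappa(G)$. In each later layer, the absolute coefficients have bounded sum. Therefore $|\xi_P|\le C\kappa(G)$.

To bound the integral, let $Y_1,Y_2,Y_3$ be orthonormal left-invariant vector fields. Then
$$(r|\nabla f|-|f|)_+\le\sum_i(2r|Y_if|-|f|)_+.$$
By (3), the $i$-th term at $G$ equals
$$\sigma(f(Ge^{2rY_i}))-2\sigma(f(G))+\sigma(f(Ge^{-2rY_i}))+O(r^2).$$
The second difference has integral zero, by invariance of Haar measure. Hence $\int\kappa\le C$. ∎

We use two published results.

**Talagrand's inequality** (Massart 2000). Let $\zeta_i$ be finitely many independent centered random vectors in a separable real Hilbert space, with $\|\zeta_i\|\le a$. Put $S=\sum_i\zeta_i$ and $\nu=\sup_{\|g\|\le1}\sum_i\mathbb E\langle\zeta_i,g\rangle^2$. There is an absolute constant $C$ such that, for $x>0$,
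$$\mathbb P\big(\|S\|>2\mathbb E\|S\|+C(\sqrt{\nu x}+ax)\big)\le e^{-x}.\tag{10}$$

**Metric entropy** (Kolmogorov and Tikhomirov 1959). The unit ball of $C^k$ on a square has an $\varepsilon$-net in the uniform norm with at most $\exp(C\varepsilon^{-2/k})$ elements. We apply this to the derivatives of order at most two in finitely many charts. It follows that the unit ball of $C^m(\mathcal S^2)$ has an $\varepsilon$-net in $C^2$ with at most $\exp(C\varepsilon^{-2/(m-2)})$ elements.

**Proof of Theorem 4.** First fix the weights and the input, and set
$$U(R)=\rho^2\sum_{P\in\Omega}\xi_P[\pi_Rs]=\rho^2|\Omega|\,T[\pi_Rs].$$
The factor $\rho^2|\Omega|$ lies in $[1,16]$ and does not depend on $R$.

Rotating the darts and the input together leaves $U$ unchanged, and the law of the darts is rotation invariant. Thus $\mathbb EU(R)$ does not depend on $R$. It suffices to bound $\|U-\mathbb EU\|$, where $\|\cdot\|$ is the norm of $L^2(SO(3))$.

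*Step 1: local contributions.* Partition the sphere into the Voronoi cells $E$ of a fixed maximal $\rho/3$-separated set. Each cell has diameter less than $\rho$ and area at least $c\rho^2$, so it contains at most one vertex. Let $U_E$ be the contribution of that vertex to $U$, or zero if there is none. Lemma 5 gives
$$|U_E|\le C\rho,\qquad\int|U_E|\,dR\le C\rho^2,\qquad\sum_E\mathbb E|U_E(R)|\le C\ \text{ for every }R.\tag{11}$$

For the last bound, condition on $\Omega$, so that $\bar G_P$ is uniform among the frames at $P$. Apply Lemma 5 with $G$ equal to the transport of $\bar G_P$ to a uniform point of $E$. This bounds $\mathbb E|U_E(R)|$ by $C\int_{\{Gn\in E\}}\kappa(R^{-1}G)\,dG$. Now sum over $E$.

By (11), $\|U_E\|\le C\rho^{3/2}$. Moreover, for $\|g\|\le1$, Cauchy–Schwarz gives
$$\sum_E\mathbb E\langle U_E,g\rangle^2\le C\rho^2\int g^2\sum_E\mathbb E|U_E|\,dR\le C\rho^2.\tag{12}$$

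*Step 2: independence.* We use a stabilization argument in the spirit of Penrose and Yukich (2002). Let $k_E$ be the first round after which no location within $(L\Lambda_1+1)\rho$ of $E$ is exposed. Later rounds accept no dart within $L\Lambda_1\rho$ of $E$, so they do not affect $U_E$. By Lemma 4,
$$\mathbb P(k_E\ge k)\le Ce^{-ck}.$$

Each acceptance decision depends only on the current darts and the accepted points within distance $3\rho$. Hence $U_E\mathbf 1_{\{k_E=k\}}$ is determined by the darts within $Ck\rho$ of $E$. For each $k$, color the cells greedily with at most $Ck^2$ colors so that these neighborhoods are disjoint within each color. For a color $i$, the sum
$$S_{k,i}=\sum_{E\text{ of color }i}\big(U_E\mathbf 1_{\{k_E=k\}}-\mathbb E[U_E\mathbf 1_{\{k_E=k\}}]\big)$$
has independent terms.

Put $k_0=\lceil\log^2(1/\rho)\rceil$, and let $\mathcal G$ be the event that all $k_E\le k_0$. This event does not depend on the weights or the input, and $\mathbb P(\mathcal G)\ge1-\rho/2$. On $\mathcal G$,
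$$\Big|U-\mathbb EU-\sum_{k\le k_0}\sum_iS_{k,i}\Big|\le C\rho^{-1}e^{-ck_0}\le\rho.\tag{13}$$

*Step 3: concentration.* Independence gives
$$\mathbb E\|S_{k,i}\|^2\le C\rho^{-2}\cdot\rho^3e^{-ck}=C\rho\,e^{-ck}.$$
Apply (10) with $a=C\rho^{3/2}$ and $x=\rho^{-7/8}$. By (12), we have $\nu\le C\rho^2$. Thus, except with probability $\exp(-\rho^{-7/8})$,
$$\|S_{k,i}\|\le C\rho^{1/2}e^{-ck}+C\rho^{9/16}.$$
Sum over $k$ and $i$, and note that $k_0^3\rho^{9/16}\le\rho^{1/2}$. On $\mathcal G$, outside an event of probability at most $Ck_0^3\exp(-\rho^{-7/8})$, we obtain
$$\|U-\mathbb EU\|\le C\rho^{1/2}.\tag{14}$$

*Step 4: all weights and inputs.* Parameterize $\mathcal N$ by the entries that its definition bounds by $2$. Change these parameters by at most $\varepsilon$, and change $s$ by at most $\varepsilon$ in $C^2$. Then $F^1$ changes by $O(\varepsilon)$, and all later layers and $U$ change by $O(\rho^{-2}\varepsilon)$. These bounds are uniform in the mesh and in $R$.

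Take $\varepsilon=\rho^{5/2}$. The parameters and the unit ball of $C^8$ have a joint $\varepsilon$-net with at most $\exp(C\rho^{-5/6})$ elements. Since $5/6<7/8$, a union bound gives (14) on the whole net with probability at least $1-\rho$. Passing from the net to arbitrary weights and inputs costs $C\rho^{1/2}$. This proves $\mathcal E\le C\rho^{1/2}$.

*Step 5: the worst rotation.* Evaluate the same sums $S_{k,i}$ at the identity, so that they are real valued. By (11), they satisfy
$$a\le C\rho,\qquad\nu\le C\rho,\qquad\mathbb E|S_{k,i}|\le C\rho^{1/2}.$$
For the unit ball of $C^m$, the net has at most $\exp(C\rho^{-5/(m-2)})$ elements. Apply (10) with $x=\rho^{-11/(2(m-2))}\le\rho^{-1}$, and use (13) and the union bound as before. With probability at least $1-\rho$, all weights and all inputs in this ball satisfy
$$|U(\mathrm{id})-\mathbb EU|\le Ck_0^3\sqrt{\rho x}\le C\rho^{\frac12-\frac3{m-2}}.$$
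The ball contains $\pi_Rs$ whenever it contains $s$, and these two inputs have the same value of $\mathbb EU$. Subtracting the two estimates proves the second claim. ∎
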